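# Smoothed Round Complexity of Distributed Partitioned Regression on Cycles of Cliques and on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partitioned optimization, the objective of each node involves only a few of the variables. The framework of Chezhegov et al. solves such problems in $O(\sqrt{\chi L/\mu}\,\ln(1/\varepsilon))$ rounds, where $\chi$ is the condition number of a generalized Laplacian. We ask how far this can be improved for ridge-regularized problems with well-conditioned losses and blocks of bounded dimension, when the local data matrices receive independent relative perturbations of size $\sigma\le1$. Put $L=O(1)$ and $\eta=\sqrt{(k+2)\mu}\le1$. On a long cycle of $k$-cliques, the optimal number of rounds for root-mean-square error $\varepsilon\le c\eta$ is
$$\Theta\Big(\frac{\ln^2(e+\sigma^2/\eta)}{\eta+\sigma^2}\,\ln\frac1\varepsilon\Big).$$
Thus any fixed noise level replaces the square root of the condition number by its squared logarithm. For large $k$ and small $\eta$, we also construct deep trees with the same $\chi$ on which $\Omega(\eta^{-1}\ln(1/\varepsilon))$ rounds remain necessary under the same noise. Both lower bounds hold for all algorithms, with messages of any size.

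**Keywords:** Convex optimization, Decentralized optimization, Smoothed analysis, Lower bounds, Anderson localization

## 1. Introduction

Estimation in power grids and sensor networks leads to sums of local objectives, each involving a small part of the decision vector. Chezhegov et al. (2022) give every variable its own communication subnetwork and combine the Laplacians of these subnetworks into one matrix $\mathbf W$. The methods of Scaman et al. (2017) and Kovalev et al. (2020) then take $O(\sqrt{\chi(\mathbf W)L/\mu}\,\ln(1/\varepsilon))$ rounds. Their main example is a cycle of $k$-cliques, where $\chi(\mathbf W)=k+2$ whatever the length of the cycle. In this paper we study the remaining factor $\sqrt{L/\mu}$.

This factor is optimal for black-box consensus methods (Scaman et al., 2017), and similar lower bounds are known under affine constraints (Yarmoshik et al., 2026). A square root of the condition number also governs the decay of inverses of band matrices (Demko et al., 1984) and the error of solving a network problem in a neighborhood only (Brown et al., 2020). Shin et al. (2021) prove exponential decay of sensitivity for graph-structured nonlinear programs. All these bounds concern worst-case coefficients, so they do not tell whether the hard instances survive a small perturbation. That is the question of smoothed analysis (Spielman and Teng, 2004). It has been studied for message passing in matching and flow problems (Brunsch et al., 2012), and for general linear systems in the matrix-vector model, where the answer is negative (Dereziński et al., 2026).

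The closest earlier work is on disordered chains, starting with Dyson (1953). For a chain with independent identically distributed couplings, the physics literature finds an averaged correlation length of order $\ln^2(1/E)$ at small energy $E$ (Balents and Fisher, 1997). This is the scale of the random walk of Sinai (1982). For strips with stationary invertible random couplings, Shapiro (2021) proves localization at each nonzero energy. An optimization guarantee needs more in two respects. Firstly, the nominal coefficients are arbitrary, so the couplings are neither stationary nor invertible, and the losses need not be quadratic. Secondly, the dependence on $\mu$ and $\sigma$ must be explicit.

We prove such a guarantee on the cycle of cliques, for ridge-regularized objectives with well-conditioned losses, and show that its exponential rate is optimal up to a constant. The threshold is $\sigma\asymp(k\mu)^{1/4}$: weaker noise does not change the order of the rate, while constant noise makes the number of rounds polylogarithmic in $1/\mu$. We then show that on certain trees with the same $\chi(\mathbf W)$, the factor $\mu^{-1/2}$ survives the noise. To our knowledge, these are the first smoothed bounds on the round complexity of partitioned optimization.

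The main new step is a deterministic rank argument (Lemma 4). We combine it with known ideas: the exponential tilt of Hatano and Nelson (1996), small collective shifts of the disorder as used for random band matrices (Cipolloni et al., 2024), and the hole-filling iteration of elliptic theory. The tree example is motivated by delocalization and ballistic transport on trees (Klein, 1998; Aizenman and Warzel, 2012). The proofs use no theorem from these works.

Section 2 defines the model and the two networks. Section 3 treats the cycle of cliques and Section 4 the tree. Two computations are deferred to the Appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf I$ for the identity and $\mathbf e_v$ for a coordinate vector. The ratio of the largest eigenvalue to the smallest positive one is $\chi(\cdot)$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $p,\beta,\mathcal I$ defined below.

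## 2. Smoothed partitioned optimization

### 2.1 The model

The variables are blocks $x^\ell\in\mathbb R^p$, and node $i$ holds the blocks with $\ell\in\mathcal N_i$. The network seeks the minimizer $x^*$ of
$$f(x)=\sum_i\Big[g_i\big(A_ix^{[\mathcal N_i]}\big)+\frac\mu2\big\|x^{[\mathcal N_i]}\big\|^2\Big].\tag{1}$$
Each matrix $A_i$ has at most $3p$ rows. Each loss $g_i$ is $1$-smooth and $\beta^{-1}$-strongly convex, where $\beta\ge1$. Put $b_i=-\nabla g_i(0)$ and $\|b\|^2=\sum_i\|b_i\|^2$. Ridge regression is the case $g_i(u)=\frac12\|u-b_i\|^2$.

An adversary chooses the losses and nominal matrices $\bar A_i$ with $\|\bar A_i\|_F^2\le2$. Then $A_i$ is obtained by multiplying each entry of $\bar A_i$ by its own factor $e^{\sigma u}$, where $0<\sigma\le1$. The variables $u$ are independent. They have a common even density $\rho\in C^1(\mathbb R)$, supported in $[-1,1]$, with $\int(\rho')^2/\rho\le\mathcal I$ for some $\mathcal I\ge1$. An example is $\rho(u)=\cos^2(\pi u/2)$ on $[-1,1]$, with $\mathcal I=\pi^2$.

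Zero entries stay zero, and always $\|A_i\|\le4$. Hence each local objective is $\mu$-strongly convex and $L$-smooth in its own variables, with $L=16+\mu$. The task is to solve the perturbed problem.

Node $i$ initially knows $A_i$, $g_i$, the network and the parameters. In one round, adjacent nodes exchange arbitrary messages. Local computation and shared randomness are free. Each block has a designated holder, its *center*, which outputs an estimate $\hat x^\ell$. We define
$$\mathrm{Err}_T(\mathcal G)=\inf_{T\text{-round algorithms}}\ \ \sup_{\bar A,\,g:\ \|b\|\le1}\ \mathbb E\|\hat x-x^*\|^2 .$$

### 2.2 Two networks

The *cycle of cliques* $\mathcal G_{RC}$ of Chezhegov et al. (2022) consists of $n$ cliques of size $k\ge2$, indexed by $\mathbb Z_n$. One node of each clique is its negotiator, and consecutive negotiators are adjacent. Negotiator $j$ holds $x^{j-1},x^j,x^{j+1}$ and is the center of $x^j$. The other nodes of clique $j$, called inner nodes, hold only $x^j$.

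The *tree of stars* $\mathcal T_d$ is the rooted $k$-ary tree of even depth $d$. Every vertex $v$ of odd depth is the center of a block $x^v$, which is held by $v$ and its $k+1$ neighbors.

In both networks each block has $k+2$ holders, and one extra round delivers the center's output to all of them. The subgraph induced by the holders has extreme positive Laplacian eigenvalues $1$ and $k+2$. For the star this is classical, and for the cycle it is computed by Chezhegov et al. (2022). So both networks have $\chi(\mathbf W)=k+2$.

We put
$$\eta=\sqrt{(k+2)\mu},\qquad \Lambda=\ln\Big(e+\frac{\sigma^2}\eta\Big),\qquad \xi=\frac{\Lambda^2}{\eta+\sigma^2},$$
and assume $\eta\le1$ throughout. Since $1\le\ln^2(e+s)\le1+s$ for $s\ge0$, we have $1/2\le\xi\le1/\eta$. In this notation the framework guarantees $O(k\eta^{-1}\ln(1/\varepsilon))$ rounds.

### 2.3 Example

Take ridge regression with $p=1$. Let negotiators $j=0,\dots,N-1$ hold the nominal rows $x^j-x^{j+1}$, and let all other matrices vanish. The perturbed rows are $\alpha_jx^j-\alpha'_jx^{j+1}$. They annihilate the vector
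$$h_0=1,\qquad h_{j+1}=h_j\alpha_j/\alpha'_j.\tag{2}$$
The Hessian on $x^0,\dots,x^N$ therefore keeps the eigenvalue $\eta^2$, so the noise does not remove the ill-conditioning. What it changes is the eigenvector. The sequence $\ln h_j$ is a random walk, which needs about $\Lambda^2/\sigma^2$ steps to move by $\Lambda$. This suggests the scale $\xi$.

## 3. Cycle of cliques

**Theorem 1.** *In the model of Section 2, for $0<\eta,\sigma\le1$ and $2\le T\le(n-3)/2$,*
$$c\,e^{-CT/\xi}\le\mathrm{Err}_T(\mathcal G_{RC})\le C\eta^{-5}e^{-cT/\xi}.$$
*The lower bound holds already for ridge regression. The upper bound is attained by a deterministic algorithm that does not use $\sigma$. For quadratic losses it sends $O(p^2)$ real numbers per link and round.*

The theorem follows from Lemmas 4–7 below. Solving its two inequalities for $T$ gives the round complexity.

**Corollary 2.** *Let $\varepsilon\le c\eta$ and $n\ge C\xi\ln(1/\varepsilon)$. The least $T$ with $\mathrm{Err}_T(\mathcal G_{RC})\le\varepsilon^2$ is $\Theta(\xi\ln(1/\varepsilon))$. This is $\Theta(\eta^{-1}\ln(1/\varepsilon))$ if $\sigma^2\le\eta$, and $\Theta(\ln^2(e+1/\eta)\ln(1/\varepsilon))$ if $\sigma$ is a fixed constant.*

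**Remark 3.** The losses may even be chosen after the perturbation is seen. The upper bound is then multiplied by $n$, which costs $O(\xi\ln n)$ further rounds.

### 3.1 The algorithm

Write the matrix of negotiator $j$ as $[B_j^-\ B_j^0\ B_j^+]$ and its loss as $g_j$. With sums over the inner nodes of clique $j$, put
$$(Bx)^j=B_j^-x^{j-1}+B_j^0x^j+B_j^+x^{j+1},$$
$$\varphi_j(v)=\frac{\eta^2}2\|v\|^2+\sum_ig_i(A_iv),\qquad D_j=\eta^2\mathbf I+\sum_iA_i^\top A_i .$$
Then $f=\sum_j\Phi_j$, where $\Phi_j(x^{j-1},x^j,x^{j+1})=g_j((Bx)^j)+\varphi_j(x^j)$.

Let $t_*=\lfloor(n-3)/2\rfloor$. For $1\le t\le t_*$, let $S_{\ell,t}=\{\ell-t,\dots,\ell+t\}$. Let $x_{\ell,t}$ minimize $\sum_{j\in S_{\ell,t}}\Phi_j$ over vectors supported in $S_{\ell,t}$. We also set $S_{\ell,t_*+1}=\mathbb Z_n$ and $x_{\ell,t_*+1}=x^*$.

The algorithm outputs $\hat x^\ell=x^\ell_{\ell,T-1}$, computed by the classical min-sum recursion (see Moallemi and Van Roy, 2007). In round one, negotiator $j$ collects $\varphi_j$. In round $s+1$ it sends its right neighbor the function $m_j^s$, where
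$$m_j^1(v,w)=\Phi_j(0,v,w),\qquad m_j^{s+1}(v,w)=\min_u\{m^s_{j-1}(u,v)+\Phi_j(u,v,w)\}.$$
It sends the mirror-image message to the left. After $T$ rounds, negotiator $\ell$ minimizes the sum of $\Phi_\ell$ and the last two messages received, and outputs the middle block.

Each message concerns only blocks held at both ends of its link. For quadratic losses and $p=1$, a message consists of at most five numbers. For general losses it is a function.

### 3.2 Conducting segments

For sequences $x,y$, define the flux through the link $(j,j+1)$ by
$$J_j(y,x)=\langle y^j,B_j^+x^{j+1}\rangle-\langle y^{j+1},B_{j+1}^-x^j\rangle .$$
This bilinear form has rank at most $2p$, since it depends on $x$ only through $x^j,x^{j+1}$. Expanding both sides gives
$$J_j(y,x)-J_{j-1}(y,x)=\langle y^j,(Bx)^j\rangle-\langle(B^\top y)^j,x^j\rangle.\tag{3}$$
We use the seminorms given by
$$P_j(x)^2=\|(Bx)^j\|^2+\|D_j^{1/2}x^j\|^2,\qquad Q_j(y)^2=\|y^j\|^2+\|D_j^{-1/2}(B^\top y)^j\|^2,$$
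and put $P_S^2=\sum_{j\in S}P_j^2$ and $Q_S^2=\sum_{j\in S}Q_j^2$.

A *segment* $S$ consists of $4r$ consecutive indices, where $4r+2\le n$. Relabel them as $-2r+1,\dots,2r$, so that $J_0$ is the flux through the middle link. We say that $S$ *conducts* if some $x,y$ satisfy
$$P_S(x)\le1,\qquad Q_S(y)\le1,\qquad |J_0(y,x)|>4p .$$
Otherwise $S$ *insulates*, and then by homogeneity
$$|J_0(y,x)|\le4p\,P_S(x)Q_S(y)\quad\text{for all }x,y.\tag{4}$$
This property depends only on the matrices in the cliques of $S$ and in the two adjacent cliques.

The *tilt by $\tau$* replaces each $B_j^\pm$ in these cliques by $e^{\pm\tau}B_j^\pm$, and keeps $B_j^0$ and $D_j$. We denote the tilted operator by $B_\tau$. The next lemma holds for every outcome of the noise.

**Lemma 4.** *Let $\delta>0$ satisfy $\eta re^{\delta r}\ge22$. Among any tilts in $[0,1]$ at mutual distances at least $\delta$, at most $2p$ make $S$ conduct.*

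*Proof.* Suppose that $\tau_1,\dots,\tau_{2p+1}$ all do, with witnesses $(x_a,y_a)$. Put
$$X_a^j=e^{\tau_aj}x_a^j,\qquad Y_a^j=e^{-\tau_aj}y_a^j .$$
For $j\in S$ we have
$$(BX_a)^j=e^{\tau_aj}(B_{\tau_a}x_a)^j,\qquad (B^\top Y_a)^j=e^{-\tau_aj}(B_{\tau_a}^\top y_a)^j.\tag{5}$$
The untilted flux of these vectors is
$$J_j(Y_a,X_{a'})=e^{(\tau_{a'}-\tau_a)j}\Big[e^{\tau_{a'}}\langle y_a^j,B_j^+x_{a'}^{j+1}\rangle-e^{-\tau_a}\langle y_a^{j+1},B_{j+1}^-x_{a'}^j\rangle\Big].\tag{6}$$
The square matrix $M_{aa'}=J_0(Y_a,X_{a'})$ has order $2p+1$ and rank at most $2p$. For $a=a'$, expression (6) is the tilted flux of the witness, so $|M_{aa}|>4p$.

Now let $\tau_{a'}\le\tau_a-\delta$. The witnesses satisfy $\sum_S\|y_a^j\|^2\le1$ and $\sum_S\|x_{a'}^j\|^2\le\eta^{-2}$, and $\|B_j^\pm\|\le4$. By Cauchy–Schwarz, the absolute values of the brackets in (6) for $r\le j\le2r-1$ sum to at most $8e/\eta\le22/\eta$. Hence for one such $j$,
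$$|J_j(Y_a,X_{a'})|\le\frac{22}{\eta r}e^{-\delta r}\le1 .$$
By (3) and (5), the difference between this flux and $M_{aa'}$ is
$$\sum_{i=1}^je^{(\tau_{a'}-\tau_a)i}\Big[\langle y_a^i,(B_{\tau_{a'}}x_{a'})^i\rangle-\langle(B_{\tau_a}^\top y_a)^i,x_{a'}^i\rangle\Big].$$
The exponential factors are at most one. By Cauchy–Schwarz, the sum is bounded in absolute value by $P_S(x_{a'})Q_S(y_a)\le1$, where each seminorm is taken with its own tilt. Thus $|M_{aa'}|\le2$.

If $\tau_{a'}\ge\tau_a+\delta$, the same argument applies with $-2r+1\le j\le-r$ and the sum over $j<i\le0$. So the off-diagonal entries of each row have total absolute value at most $4p$. The matrix $M$ is strictly diagonally dominant and hence nonsingular, which contradicts the rank bound. ∎

A small tilt barely changes the distribution of the data. This turns Lemma 4 into a probability bound for the untilted segment.

**Lemma 5.** *Let $C_0=384p^2\sqrt{\mathcal I}$ and $r=\lceil2C_0^2\xi\rceil$. For all nominal matrices, a given segment conducts with probability at most $1/4$.*

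*Proof.* Put $\delta=\sigma/(C_0\sqrt r)$. We first check the hypothesis of Lemma 4. If $\sigma^2\le\eta$, then $\eta r\ge C_0^2\ge22$. If $\sigma^2>\eta$, then $r\ge C_0^2\Lambda^2/\sigma^2$. Hence $\delta r\ge\Lambda$, and $\eta re^{\delta r}\ge r\sigma^2\ge22$.

The $16p$ tilts $\delta,2\delta,\dots,16p\delta$ lie in $[0,1]$. For every outcome, at most $2p$ of them make the segment conduct. So one of them, say $\tau$, does so with probability at most $1/8$.

Tilting by $\tau$ shifts at most $(4r+2)\cdot3p\cdot2p\le36p^2r$ noise variables, each by $\pm\tau/\sigma$. Let $s$ be the shift vector. Integrating the derivative of the product density along the shift bounds the total variation distance between the two laws by
$$\frac12\,\mathbb E\Big|\sum_is_i\frac{\rho'(u_i)}{\rho(u_i)}\Big|\le\frac12\|s\|\sqrt{\mathcal I}\le\frac{3p\tau\sqrt{r\mathcal I}}\sigma\le\frac18 .$$
The first inequality holds because the terms are independent and centered. The untilted probability is therefore at most $1/8+1/8$. ∎

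### 3.3 The error bounds

Take $r$ from Lemma 5, and put
$$R=4r+2,\qquad\theta=\frac{4p\sqrt\beta}{1+4p\sqrt\beta},\qquad\lambda=\frac{2R}{1-\theta}\le C\xi .$$
Let $\|b\|_S^2$ be the sum of $\|b_i\|^2$ over the nodes in the cliques of $S$.

**Lemma 6.** *For all $\ell$ and $1\le t\le t_*$,*
$$\mathbb E\|x^\ell_{\ell,t+1}-x^\ell_{\ell,t}\|^2\le8\beta^3\eta^{-2}e^{-t/\lambda}\|b\|^2_{S_{\ell,t+1}}.$$

*Proof.* Take $\ell=0$. Write $x=x_{0,t}$, $x'=x_{0,t+1}$, $S=S_{0,t}$, $S'=S_{0,t+1}$ and $z=x'-x$.

The function $\sum_{j\in S}\Phi_j$ is $\beta^{-1}$-strongly convex with respect to $P_S$. Its derivative in the direction $x$ vanishes at $x$, and has absolute value at most $\|b\|_SP_S(x)$ at the origin. Thus $P_S(x)\le\beta\|b\|_S$. The same holds for $x'$ and $S'$, so
$$P_S(z)\le2\beta\|b\|_{S'}.\tag{7}$$

For $|j|\le t$, put $y^j=\nabla g_j((Bx')^j)-\nabla g_j((Bx)^j)$. For $|j|<t$, subtracting the two optimality conditions gives
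$$-(B^\top y)^j=\nabla\varphi_j(x'^j)-\nabla\varphi_j(x^j).$$
Suppose a function is $1$-smooth and $\beta^{-1}$-strongly convex in a Euclidean norm $|\cdot|$ with dual norm $|\cdot|_*$. Then an increment $v$ of its argument and the corresponding increment $\Delta$ of its gradient satisfy the standard inequalities
$$\max\{\beta^{-1}|v|^2,\ |\Delta|_*^2\}\le\langle\Delta,v\rangle\le|v|^2 .$$
Apply them to $g_j$ with the usual norm and to $\varphi_j$ with the norm $\|D_j^{1/2}\cdot\|$. By (3), the numbers $w_j=J_j(y,z)-J_{j-1}(y,z)$ satisfy
$$\max\{\beta^{-1}P_j(z)^2,\ Q_j(y)^2\}\le w_j\le P_j(z)^2\qquad(|j|<t).\tag{8}$$

Put $E_0=w_0$ and $E_s=\sum_{|j|<sR}w_j$ for $1\le s\le t/R$. This sequence is nondecreasing. Call $s$ *good* if the segment $U_s=\{(s-1)R+2,\dots,sR-1\}$ and the segment $-U_s$ both insulate. For different $s$, these events depend on disjoint sets of cliques, so they are independent. By Lemma 5, each has probability at least $1/2$.

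The sum of $w_j$ between the middle links of $-U_s$ and $U_s$ is at least $E_{s-1}$. It equals the difference of the fluxes through these two links. For good $s$, (4) and (8) therefore give
$$E_{s-1}\le4p\sqrt\beta\sum_{j\in U_s\cup(-U_s)}w_j\le4p\sqrt\beta\,(E_s-E_{s-1}),$$
that is, $E_{s-1}\le\theta E_s$. Let $N_{0,t}$ be the number of good $s$. By (7) and (8),
$$\eta^2\|z^0\|^2\le\beta w_0\le\beta\theta^{N_{0,t}}P_S(z)^2\le4\beta^3\theta^{N_{0,t}}\|b\|_{S'}^2.\tag{9}$$
Finally, $\mathbb E\,\theta^{N_{0,t}}\le\big(\frac{1+\theta}2\big)^{\lfloor t/R\rfloor}\le2e^{-t/\lambda}$. ∎

**Lemma 7.** *For $2\le T\le(n-3)/2$, we have $\mathrm{Err}_T(\mathcal G_{RC})\ge ce^{-CT/\xi}$ with absolute constants. This holds even if the adversary is restricted to ridge regression and all nodes know all perturbed matrices.*

The proof uses the chain of Section 2.3 and is given in Appendix A.

*Proof of Theorem 1 and Remark 3.* The lower bound is Lemma 7. For the upper bound, write
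$$(x^*)^\ell-\hat x^\ell=\sum_{t=T-1}^{t_*}\big(x^\ell_{\ell,t+1}-x^\ell_{\ell,t}\big).$$
For fixed $t$, each clique lies in at most $2t+4$ of the sets $S_{\ell,t+1}$. For $\|b\|\le1$, Lemma 6 and Minkowski's inequality give
$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le\frac C\eta\sum_{t\ge T-1}\sqrt{2t+4}\;e^{-t/(2\lambda)}\le\frac{C\lambda^{3/2}}\eta e^{-T/(4\lambda)} .$$
It remains to use $\lambda\le C\xi\le C/\eta$.

The counts $N_{\ell,t}$ in (9) do not depend on the losses. Replace $\theta^{N_{\ell,t}}$ by its maximum over $\ell$, whose expectation is at most $2ne^{-t/\lambda}$. The same computation then bounds the expected supremum over all losses with $\|b\|\le1$, at the cost of a factor $n$. ∎

## 4. Tree of stars

Lemma 4 relies on cuts of bounded rank. The second network shows that some assumption of this kind is necessary.

**Theorem 8.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, $0<\eta\le1/40$, $0<\sigma\le1$, $T\ge0$ and all sufficiently large even $d$,*
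$$\mathrm{Err}_T(\mathcal T_d)\ge\frac1{144}\,e^{-40\eta T}.$$
*This holds already for ridge regression.*

A guarantee of root-mean-square error $\varepsilon$ that is valid for every depth thus requires at least $\frac1{20\eta}\ln\frac1{12\varepsilon}$ rounds. For fixed $k$, this has the order $\sqrt{L/\mu}\,\ln(1/\varepsilon)$ of the framework's bound.

We use only the first coordinate of each block. Odd vertices have zero matrices. Each even vertex has one row, with nominal entry $k^{-1/2}$ on each adjacent variable. All losses are $u^2/2$, except that the root $o$ has $(u\mp1)^2/2$. Let $a_v=k^{-1/2}e^{\sigma u_v}$ be the perturbed entry on the edge from $v$ to its parent, and let $A$ be the matrix of all rows.

The two minimizers are $\pm\bar x$, where $(A^\top A+\eta^2\mathbf I)\bar x=A^\top\mathbf e_o$. The output of a center at depth greater than $T$ does not depend on the sign. Averaging over the sign gives
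$$\mathrm{Err}_T(\mathcal T_d)\ge\mathbb E\sum_{\mathrm{depth}(v)=j}(\bar x^v)^2\qquad\text{for odd }j>T.\tag{10}$$

Let $\psi^{(d)}$ equal $\bar x$ on odd vertices and $(\mathbf e_o-A\bar x)/\eta$ on even ones. Then $(\eta\mathbf I+K_d)\psi^{(d)}=\mathbf e_o$, where $K_d$ is skew-symmetric with entries $\pm a_v$ on the edges. On the infinite tree, the corresponding operator $K$ is bounded and skew-adjoint. Put $\psi=(\eta\mathbf I+K)^{-1}\mathbf e_o$. Extending $K_d$ by zero, we get
$$\|\psi^{(d)}-\psi\|\le\eta^{-1}\|(K-K_d)\psi\|\to0\qquad(d\to\infty).\tag{11}$$

Let $K^{(v)}$ be the restriction of $K$ to the subtree rooted at $v$, and put
$$\gamma_v=\langle\mathbf e_v,(\eta\mathbf I+K^{(v)})^{-1}\mathbf e_v\rangle .$$
Skew-adjointness gives $\gamma_v>0$. All $\gamma_v$ have the law of $\gamma=\gamma_o$. Eliminating the subtrees of the children $v'$ of $v$ yields
$$\frac1{\gamma_v}=\eta+\sum_{v'}a_{v'}^2\gamma_{v'},\qquad\psi_{v'}^2=a_{v'}^2\gamma_{v'}^2\psi_v^2,\qquad\psi_o=\gamma_o.\tag{12}$$

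**Lemma 9.** *There is an absolute $k_0$ such that $\mathbb E\gamma^2\le5$ and $\mathbb E\gamma^{-1}\le4$ whenever $k\ge k_0$ and $0<\eta,\sigma\le1$.*

The proof is in Appendix B. By Jensen's inequality, the lemma also gives $\mathbb E\gamma\ge1/4$.

*Proof of Theorem 8.* With sums over the vertices of depth $j$, put
$$F_j=\mathbb E\sum\psi_v^2/\gamma_v,\qquad M_j=\mathbb E\sum\psi_v^2 .$$
By (12), $F_{j+1}=F_j-\eta M_j$ and $F_0=\mathbb E\gamma\ge1/4$.

Fix $v\ne o$ with parent $w$. Let $\psi'$ be the solution on the tree with the subtree of $v$ deleted, and let $\gamma'>0$ be the diagonal entry at $w$ of the corresponding inverse. Eliminating that subtree adds $a_v^2\gamma_v$ to the diagonal at $w$. Hence $\psi_w=\psi'_w/(1+a_v^2\gamma'\gamma_v)$, and by (12),
$$\psi_v^2=U\gamma_v^2\,\omega(\gamma_v),\qquad\omega(s)=(1+Vs)^{-2},$$
where the nonnegative pair $(U,V)$ is independent of $\gamma_v$. The same formula holds at the root with $U=1$ and $V=0$.

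Condition on $(U,V)$. The function $\omega(s)$ is nonincreasing and $s^2\omega(s)$ is nondecreasing. Oppositely monotone functions of one random variable have nonpositive covariance. Using this first under the size-biased law of $\gamma$ and then under its own law, we obtain
$$\mathbb E[\gamma^2\omega(\gamma)]\le\frac{\mathbb E\gamma^2}{\mathbb E\gamma}\,\mathbb E[\gamma\omega(\gamma)],\qquad\mathbb E[\gamma\omega(\gamma)]\le\mathbb E\gamma^{-1}\;\mathbb E[\gamma^2\omega(\gamma)].$$
Lemma 9 now gives $M_j\le20F_j$ and $F_j\le4M_j$. Consequently,
$$M_j\ge\tfrac1{16}(1-20\eta)^j\ge\tfrac1{16}e^{-40\eta j}.$$
Choose the odd $j\in\{T+1,T+2\}$. Then $M_j\ge e^{-40\eta T}/(16e^2)$, and $16e^2<144$. The theorem follows from (10), (11) and Fatou's lemma. ∎

## 5. Conclusion

For problems of the form (1) with a fixed noise level, the factor $\sqrt{L/\mu}$ can be reduced to a squared logarithm on long cycles of cliques, and no further. On deep trees with the same $\chi(\mathbf W)$ and large fixed $k$, it can be reduced by at most a constant factor. The condition number of the generalized Laplacian therefore does not determine the smoothed complexity. We have not optimized the constants or their dependence on $p$ and $\beta$, and networks such as planar grids remain open.

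## Appendix A. Proof of Lemma 7

Use the first coordinate of each block and the chain of Section 2.3 with $N=T+1$. In addition, give negotiator $N$ the nominal row $x^N$, which is perturbed to $\alpha_Nx^N$, and the loss $(u\mp1)^2/2$. All other losses are $u^2/2$.

The two minimizers are $\pm\bar x$. Negotiators $0$ and $N$ are at distance $N>T$, so the output $\hat x^0$ does not depend on the sign. Averaging over the sign gives $\mathrm{Err}_T\ge\mathbb E(\bar x^0)^2$.

With $h_j$ from (2), write $\bar x^j=h_jz_j$. The vector $z$ minimizes
$$\frac12\sum_{j<N}\alpha_j^2h_j^2(z_{j+1}-z_j)^2+\frac{\eta^2}2\sum_{j\le N}h_j^2z_j^2+\frac12(\alpha_Nh_Nz_N-1)^2 .$$
Put $G_j=\eta\sum_{i=0}^jh_i^2z_i$. Summing the optimality conditions gives
$$z_{j+1}-z_j=\frac{\eta G_j}{\alpha_j^2h_j^2}\quad(j<N),\qquad1=\alpha_Nh_Nz_N+\frac{\eta G_N}{\alpha_Nh_N}.\tag{13}$$
By the first equation, all $z_j$ and $G_j$ have the sign of $z_0$. By the second, that sign is positive.

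Put $H=4+\Lambda/4$, and let $\mathcal A$ be the event that $|\ln h_j|\le H$ for all $j\le N$ and $h_N\le1$. Put $\nu=\eta e^{2H+2}$. Since $\eta e^\Lambda=e\eta+\sigma^2$, we have
$$\nu\le e^{11}(\eta+\sigma^2)e^{-\Lambda/2}\le C/\xi .$$
On $\mathcal A$, using $e^{-1}\le\alpha_j\le e$ and setting $G_{-1}=0$,
$$z_{j+1}\le z_j+\nu G_j,\qquad G_j\le G_{j-1}+\nu z_j .$$
Induction gives $z_j\le(1+\nu)^{2j}z_0$ and $G_j\le(1+\nu)^{2j+1}z_0$. The last equation in (13) then implies
$$1\le ez_N+\nu G_N\le e(1+\nu)^{2N+2}z_0 .$$
Thus $\bar x^0=z_0\ge e^{-1}e^{-CT/\xi}$ on $\mathcal A$.

It remains to bound $\mathbb P(\mathcal A)$. The walk $\ln h_j$ has independent symmetric steps of variance at most $2\sigma^2$. Split it into groups of $q=\lfloor H^2/(16\sigma^2)\rfloor\ge1$ steps, of which the last may be shorter.

By Kolmogorov's maximal inequality, the displacement within a group stays at most $H/2$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ this happens and the total displacement also has a prescribed sign. Always prescribe the sign pointing toward zero, and either sign at zero. The walk then lies in $[-H/2,H/2]$ at the ends of the groups and in $[-H,H]$ throughout. A further use of symmetry gives $h_N\le1$ at the cost of a factor $1/2$.

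Since $1/q\le32\sigma^2/H^2\le512/\xi$, we obtain
$$\mathbb P(\mathcal A)\ge\tfrac12\,4^{-\lceil N/q\rceil}\ge ce^{-CT/\xi}.$$
Multiplying by the squared lower bound on $\bar x^0$ proves the lemma. ∎

## Appendix B. Proof of Lemma 9

Fix $k$ and $\sigma$, and put $m(\eta)=\max\{\mathbb E\gamma^2,\mathbb E\gamma^{-2}\}$. By (12),
$$Z:=\frac1\gamma=\eta+\frac1k\sum_{i=1}^k\zeta_i\gamma_i .$$
Here all $\zeta_i$ and $\gamma_i$ are independent, the $\gamma_i$ are copies of $\gamma$, and $\zeta_i=e^{2\sigma u_i}\in[e^{-2},e^2]$. By Jensen's inequality, $\mathbb E\zeta_i\ge1$.

First suppose that $m(\eta)\le100$. Then $\bar z:=\mathbb EZ\ge1/\mathbb E\gamma\ge1/10$ and $\operatorname{Var}Z\le100e^4/k$. The inequality of arithmetic and geometric means gives $\gamma\le e^2\prod_i\gamma_i^{-1/k}$. Since $k\ge2$, independence and Jensen's inequality give
$$\mathbb E\gamma^4\le e^8\big(\mathbb E\gamma^{-4/k}\big)^k\le e^8\big(\mathbb E\gamma^{-2}\big)^2\le10^4e^8 .$$

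Consider the identity $\gamma-1/\bar z=\gamma(\bar z-Z)/\bar z$, and the same identity multiplied by $\gamma$. Taking expectations and applying Cauchy–Schwarz yields, with absolute implied constants,
$$\mathbb E\gamma=\frac1{\bar z}+O(k^{-1/2}),\qquad\mathbb E\gamma^2=\frac{\mathbb E\gamma}{\bar z}+O(k^{-1/2})=\frac1{\bar z^2}+O(k^{-1/2}).$$
Also $\bar z=\eta+\mathbb E\zeta_1\,\mathbb E\gamma$. For $k$ above an absolute constant, it follows that
$$\frac1{\bar z}-1\le\bar z\le2+\frac{e^2}{\bar z},$$
and hence $1/2\le\bar z\le4$. Enlarging the constant if necessary, we have shown that for $k\ge k_0$ and $\eta\le1$,
$$m(\eta)\le100\quad\Longrightarrow\quad\mathbb E\gamma^{-1}\le4,\quad\mathbb E\gamma^2\le5,\quad\mathbb E\gamma^{-2}=\bar z^2+\operatorname{Var}Z\le17.\tag{14}$$

Finally, $\gamma$ is a resolvent entry, so it is continuous in $\eta>0$. By (12), $\gamma\le1/\eta$ and $1/\gamma\le\eta+e^2/\eta$. Dominated convergence shows that $m$ is continuous, and $m(1)\le(1+e^2)^2<100$. By (14), $m$ takes no value in $(17,100]$ on $(0,1]$. Therefore $m\le17$ on the whole interval, and the conclusions of (14) hold for every $\eta\in(0,1]$. ∎
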